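# Event-Triggered Closed-Loop Estimation without a Complete Graph: Nearly Matching Broadcast Bounds from the Phase Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed-loop estimator lets the agents of an event-triggered formation predict each other's outputs with the feedback included. The estimator of Gebhardt, Saadabadi and Werner for linear parameter-varying (LPV) agents needs a complete graph. This paper constructs one for every connected undirected graph. The $N$ agents are identical, share their scheduling signal, know the graph, and exchange exact real vectors of the size of one agent. Suppose the single-agent loop tolerates, over $t$ steps, a relative complex error of order $t^{-\alpha}$ in every coupling gain in $[0,1]$. Then, at accuracy $\varepsilon$, each instant with a trigger event or reference change costs every agent $T^\alpha\operatorname{polylog}(NT/\varepsilon)$ broadcasts up to time $T$. One hop per sampling period suffices under a further growth condition; otherwise relaying within a period is used. For time-invariant agents that are stable at all gains in $(0,1]$, $\alpha$ is read off the root locus. This exponent is optimal among linear estimators when $\varepsilon$ is polynomially small. On a string of integrators, $O(\log^2N)$ broadcasts suffice, zero-order hold needs $\Omega(N^2)$, and every deterministic scheme needs $\Omega(N)$ if one agent's scheduling is private.

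## I. Introduction

In event-triggered control of multi-agent systems, an agent transmits when its neighbors' estimate of it has become too poor [2]. The communication load therefore depends on the estimator. Zero-order hold (ZOH) keeps the last value, and open-loop estimation (OLE) propagates the uncontrolled model [3]. Estimates that account for the control input are studied in [4], and model-based prediction over a shared network in [5].

Gebhardt, Saadabadi and Werner [1] design an $\ell_2$ formation controller for homogeneously scheduled LPV agents, with interchangeable estimators. In their simulation ZOH produces 362 events, OLE 131, and closed-loop estimation (CLE) 54. Their CLE requires a complete graph, because every agent simulates the whole network and must hear every event. On other graphs the events can be flooded, but a formation change then costs up to $N$ broadcasts per agent.

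Polynomial graph filters [6] and distributed Laplacian solvers [8], [9] compute one prescribed function of the Laplacian. An estimator has a different task. It must deliver a whole trajectory on time, under scheduling that is revealed online, while its own errors are fed back into the plant. To the best of our knowledge, the cost of this task has not been determined.

The contribution of this paper is to relate that cost to the phase margin of a single agent.

- **Upper bound (Theorem 1).** Under common scheduling and a phase margin of order $t^{-\alpha}$, CLE is possible on every known connected graph with $T^\alpha\operatorname{polylog}(NT/\varepsilon)$ broadcasts per agent and event instant. Messages travel one hop per period under Assumption 2(b), and otherwise are relayed within a period. For the controller of [1] with a stable inner loop, the guaranteed $\ell_2$ gain grows by $O(\varepsilon)$.
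- **Lower bound (Theorem 2).** For time-invariant agents that are stable at all gains in $(0,1]$, no linear estimator with polynomially small $\varepsilon$ has a smaller exponent. If $\alpha=0$ and the agent has a pole on the unit circle, the worst-case cost on trees is $\Theta(\log^2T)$.
- **Comparison (Theorem 3).** On a string of integrators, the new estimator is exponentially cheaper than ZOH, OLE and synchronous transmission. No deterministic scheme retains this advantage under private scheduling.

Several tools are borrowed. Contour integration for matrix functions is standard [11], and so are Blaschke products in lower bounds for widths [12]. The resolvent protocol in the appendix uses Vaidya's tree preconditioner [10] and the edge-elimination martingale of Li and Schild [7], which was brought to distributed computing in [8]. To meet the estimator's deadlines, we also follow the law of a random spanning forest [17] along that martingale.

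Section II fixes notation and Section III states the problem. Section IV gives the main results, Section V compares estimators, and Section VI concludes. Proofs are in the appendix.

## II. Preliminaries and Notation

The graph $\mathcal G$ is connected and undirected, with positive weights and $N\ge3$ nodes. Its Laplacian is scaled so that $\|\mathcal L\|\le1$, and $\mathcal L_{(n)}=\mathcal L\otimes I_n$. Norms are Euclidean or induced, except for the signal norm $\|\cdot\|_{\ell_2}$. Implicit constants depend only on the agent and on the constants in the assumptions. We use four known facts.

**(P1)** On $[x_0,x_1]\subset(0,\infty)$, a polynomial of degree $O(\sqrt{x_1/x_0}\log(1/\delta))$ approximates $1/x$ with relative error $\delta$. Hence, if $H,Q\succ0$ and $QH$ has its spectrum in this interval, that many products with $Q$ and $H$ apply a symmetric $Z$ with $(1-\delta)H^{-1}\preceq Z\preceq(1+\delta)H^{-1}$. This is Chebyshev iteration.

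**(P2)** Let a function be analytic and bounded by $F$ on the filled ellipse $\{\sin^2((\vartheta+\mathrm i\kappa')/2):\vartheta\in\mathbb R,\ |\kappa'|\le\kappa\}$. On $[0,1]$ it is within $2Fe^{-\kappa d}/(e^\kappa-1)$ of a polynomial of degree $d$ [13, Thm. 8.2].

**(P3)** Let $X_j$ be a martingale of symmetric matrices of size at most $N$. Suppose its increments have norm at most $R$ and its predictable quadratic variation has norm at most $V$. Then [14]
$$\Pr(\exists j:\|X_j-X_0\|\ge\delta)\le2N\exp\big(-\delta^2/(2V+2R\delta/3)\big).$$

**(P4)** Draw a spanning tree with probability proportional to the product of its weights. It contains an edge with probability equal to the edge's weight times its effective resistance. Its path from a node to the root has the law of a loop-erased random walk [15, Ch. 4].

## III. Problem Formulation

### A. Agent Model

Each agent, together with its controller, is described by
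$$\xi^i_{k+1}=A(\theta_k)\xi^i_k+B(\theta_k)\hat\eta^i_k+g^i_k,\qquad y^i_k=C(\theta_k)\xi^i_k,\qquad \hat\eta_k=\mathcal L_{(n_y)}(r_k-\hat y_k).\tag{1}$$
Here $\xi^i_k\in\mathbb R^n$ is measured by agent $i$, $g^i_k$ is a disturbance, and $r_k$ is the reference. At time $k$, agent $i$ knows its block of $\mathcal L_{(n_y)}r_k$. The matrices are bounded on the parameter set. They are applied blockwise to stacked vectors.

The architecture of [1] is the case $\xi=(x,\zeta)$ and $g=(B_ww,0)$, with
$$A=\begin{bmatrix}A_F&B_uF_\zeta\\0&I\end{bmatrix},\qquad B=\begin{bmatrix}0\\I\end{bmatrix},\qquad C=\begin{bmatrix}C_y&0\end{bmatrix},\tag{2}$$
where $A_F(\theta)$ is the closed inner loop.

### B. Event-Triggered Formation Control

In [1], the estimation error $e=\hat y-y$ is kept within
$$\|e^i_k\|^2\le\sigma\|\hat\eta^i_k\|^2.\tag{3}$$
To separate disturbances from prediction errors, let each agent keep an *announced state*
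$$\bar\xi_0=s_0,\qquad\bar\xi_{k+1}=A(\theta_k)\bar\xi_k+B(\theta_k)\hat\eta_k+s_{k+1}.$$
We have $s^i_k=0$ unless agent $i$ fires. In that case $s^i_k$ resets $\bar\xi^i_k$ to $\xi^i_k$. The error splits as
$$e=e'+\rho,\qquad e'=C(\bar\xi-\xi),\qquad\rho=\hat y-C\bar\xi.$$
An agent fires whenever $e'$ violates (3), and it may also fire at other times. Within an instant, the tests are repeated until all of them pass.

The *jump* at time $k$ is $v_k=(s_k,b_k)$, where $b_k=\mathcal L_{(n_y)}(r_k-r_{k-1})$ and $r_{-1}=0$. Agent $i$ knows its own block of it. On a complete graph everybody hears all jumps and can simulate $\bar\xi$, so $\rho=0$. This is the principle of the CLE in [1].

### C. Estimation

A *broadcast* is a labeled vector in $\mathbb R^{n+n_y}$, heard at once by all neighbors. Several broadcasts in one instant are counted separately.

In the *one-hop model*, what is heard at time $k$ may enter $\hat y_k$ and the trigger tests. It may enter the content of another broadcast only from time $k+1$. *Fast relaying* removes this restriction.

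An *estimator* is a protocol after which $\hat y^i_k$ is known at time $k$ to agent $i$ and to all its neighbors. It is *$\varepsilon$-accurate* if
$$\|\rho\|_{\ell_2}\le\varepsilon\|v\|_{\ell_2}$$
for all jump and scheduling sequences. It is *linear* if each agent's messages and estimates are linear functions of its own jumps and of the messages it has heard. The coefficients may depend on the graph, the time and the scheduling so far. A message equal to zero is not sent.

The problem is to find an $\varepsilon$-accurate estimator with few broadcasts per agent. Offline design, local computation and memory are not counted.

## IV. Estimator Synthesis

*Assumption 1:* The scheduling is homogeneous, as written in (1), and every agent knows $\theta_k$ at time $k$.

For $\lambda\in\mathbb C$ put $A_\lambda=A-\lambda BC$ and $\Phi_\lambda(k,j)=A_\lambda(\theta_{k-1})\cdots A_\lambda(\theta_j)$.

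*Assumption 2:* There are $\alpha\in[0,1)$ and $M\ge2$ such that, for all scheduling sequences, all $t=k-j\ge1$ and all $\mu\in[0,1]$:

- **(a)** $\|\Phi_\lambda(k,j)\|\le Mt^M$ if $|\lambda-\mu|\le\mu t^{-\alpha}/M$.
- **(b)** $\|\Phi_\lambda(k,j)\|\le Mt^Me^{Mt|\lambda-\mu|}$ if $|\lambda-\mu|\le1/M$.

Part (a) is a phase and gain margin of order $t^{-\alpha}$ over $t$ steps. It covers all gains in $[0,1]$ because the results cover all graphs.

Suppose that $A,B,C$ are constant and $A_\mu$ is Schur stable for all $\mu\in(0,1]$. Near $\mu=0$ the eigenvalues of $A_\mu$ are Puiseux series [16, Ch. II]. Each branch $p(\mu)$ that starts on the unit circle therefore has exponents $0<\nu\le\nu'$ with
$$|p(\mu)-p(0)|\asymp\mu^{\nu},\qquad1-|p(\mu)|\asymp\mu^{\nu'}.$$
Define
$$\alpha=\max_{\text{branches}}(1-\nu/\nu'),\tag{4}$$
with $\alpha=0$ if there is no such branch. Thus $\alpha=0$ means that the root locus leaves the unit circle transversally.

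**Lemma 1.**

(i) Suppose $\|\Phi_\mu(k,j)\|\le M_0e^{-c\mu(k-j)}$ for some $c>0$, all $\mu\in[0,1]$ and all scheduling. Then Assumption 2 holds with $\alpha=0$.

(ii) In the time-invariant case above, Assumption 2(a) holds with $\alpha$ from (4). Part (b) holds if every $\nu\ge1$, and this is automatic when $\alpha=0$.

If $A$ and $BC$ are affine on a polytope, the hypothesis of (i) follows from a single-agent LMI. It suffices to find $Q\succ0$ with $A_0^\top QA_0\preceq Q$ and $A_1^\top QA_1\prec Q$ at the vertices, by convexity of the $Q$-norm.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $0<\varepsilon<1/2$. On every connected graph there is a linear $\varepsilon$-accurate estimator in the one-hop model with the following property. For every $T\ge2$, each agent makes
$$O\big(K\,T^\alpha\log^4(T/\varepsilon)\,\log^{14}N\big)$$
broadcasts up to time $T$, where $K$ is the number of instants $k\le T$ with $v_k\ne0$. On trees the bound is
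$$O\big(K\,T^\alpha\log^2(T/\varepsilon)\big).$$
With fast relaying, Assumption 2(b) is not needed.

The number $K$ counts instants, however many agents take part in each. An undisturbed formation change has $K=1$.

The guarantee of [1] carries over as follows. Let $f=(r,w)$ and $z=W_z\mathcal L_{(n_y)}(r-y)$, with $W_z$ a stable filter.

**Corollary 1.** Consider (2) with a uniformly exponentially stable inner loop and bounded $B_w$. Suppose that, from zero initial state, $\|z\|_{\ell_2}\le\gamma\|f\|_{\ell_2}$ for every error signal satisfying (3). Then any $\varepsilon$-accurate estimator gives $\|z\|_{\ell_2}\le(\gamma+O(\varepsilon))\|f\|_{\ell_2}$.

For the converse, give the path graph edge weights $1/4$. Its eigenvalues are $\sin^2(\pi l/2N)$, $0\le l<N$.

**Theorem 2.** Let $A,B,C$ be constant, let $A_\mu$ be Schur stable for $\mu\in(0,1]$, and let $A$ have an eigenvalue on the unit circle. Let $\alpha$ be given by (4). There are constants $C_0,C_1$ such that the following holds for all large $T$, on the path with $N=\lceil T^{C_0}\rceil$ agents.

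For every linear $\varepsilon$-accurate estimator with $\varepsilon\le T^{-C_1}$, even with fast relaying, some initial jump $s_0$ forces one agent to make, up to time $T$,
$$\Omega(T^\alpha)\ \text{ broadcasts if }\alpha>0,\qquad\Omega(\log^2T)\ \text{ broadcasts if }\alpha=0.$$

For these agents, with $N$ and $1/\varepsilon$ polynomial in $T$, *a polylogarithmic linear estimator therefore exists on all graphs if and only if the root locus leaves the unit circle transversally.*

Two examples illustrate (4).

- Take (2) with constant matrices, a stable inner loop and stability for all $\mu\in(0,1]$. The critical branches are $1-\mu g+o(\mu)$, where $g$ runs over the eigenvalues of the static gain from $\zeta$ to $y$. If these have positive real parts, then $\alpha=0$.
- Take the double integrator $A=\begin{bmatrix}1&1\\0&1\end{bmatrix}$, $B=[0\ \ 1]^\top$, $C=[\tfrac14\ \ \tfrac12]$. Here $|p|^2=1-\mu/4$ and $|p-1|=\sqrt\mu/2$, so $\alpha=1/2$. Since $\nu=1/2$, the matching upper bound uses fast relaying.

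## V. Comparison of Estimators on a String

Consider the same path with $r=0$ and
$$y^i_{k+1}=y^i_k+\theta^i_k\hat\eta^i_k,\qquad\theta^i_k\in[\tfrac12,1],\qquad y_0=s.$$
Let $\sqrt\sigma\le1/8$ and $T=N^6$. Call a deterministic scheme *admissible* if two conditions hold:

- $\hat y^i$ is known to agent $i$ and its neighbors.
- In every run, $e=e'+\rho$ with $e'$ satisfying (3) and $\|\rho\|_{\ell_2}\le\|s\|/N$.

The scheme may be nonlinear and its messages may have any size.

**Theorem 3.** For large $N$, the worst-case number of broadcasts of the busiest agent up to time $T$ obeys these bounds.

| | Admissible scheme | Scheduling | Broadcasts |
|---|---|---|---|
| (i) | $\hat y^i$ changes only when $i$ broadcasts (ZOH, OLE) | $\theta\equiv1$ | $\Omega(N^2)$ |
| (ii) | all agents transmit at common preassigned instants, one hop each | $\theta\equiv1$ | $\Omega(N)$ |
| (iii) | any | $\theta^1$ known only to agent 1, the others equal to 1 | $\Omega(N)$ |
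| (iv) | estimator of Theorem 1 | any common sequence | $O(\log^2N)$ |

Of the two structural assumptions in [1], completeness of the graph can thus be removed at polylogarithmic cost when $\alpha=0$. Common scheduling cannot in general be removed at such a cost.

## VI. Conclusions

For commonly scheduled agents, a phase margin of order $t^{-\alpha}$ permits closed-loop estimation on any known connected graph with about $T^\alpha$ broadcasts per agent and event instant. For the time-invariant agents of Theorem 2, this exponent is optimal among linear estimators of high accuracy.

The results are asymptotic. On general graphs the logarithmic powers are too large for practical use. We have not proved a lower bound in terms of $\alpha$ for nonlinear estimators or for general LPV agents. For double integrators, it remains open whether $T^{1/2}$ can be attained in the one-hop model.

## Appendix

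### A. Proof of Lemma 1

Let $\beta=\sup\|BC\|$. Suppose every product of $t'\le t$ consecutive factors $A_\mu$ has norm at most $M'q^{t'}$. Expanding in powers of $\lambda-\mu$ gives
$$\|\Phi_\lambda(k,j)\|\le M'(q+M'\beta|\lambda-\mu|)^t.\tag{5}$$
Taking $q=e^{-c\mu}$ proves (i).

For (ii), Schur triangularization shows that a bounded matrix with spectral radius at most $q$, where $q\ge1$, has $t$-th power of norm $O(t^nq^t)$. So it suffices to bound eigenvalues. By compactness, only small $\mu$ and branches that start on the unit circle matter.

If $|\lambda-\mu|\le\phi\mu$ with $\phi\le1/2$, then
$$|p(\lambda)|\le1-c\mu^{\nu'}+O(\phi\mu^\nu).$$
When $\nu=\nu'$, this is at most $1$ for small $\phi$. Otherwise it is at most $1+O(\phi^{\nu'/(\nu'-\nu)})$, which is $1+O(1/t)$ for $\phi=t^{-\alpha}/M$. This proves (a).

If $\nu\ge1$, then $p'$ is bounded near $0$ in each closed half-plane. Hence $|p(\lambda)|\le1+O(|\lambda-\mu|)$, which proves (b).

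Finally let $\alpha=0$, and write $p=p(0)+\kappa\mu^\nu+\cdots$. Then $\operatorname{Re}(\overline{p(0)}\kappa)<0$ on every branch. Continuation around the origin produces branches with coefficients $\kappa e^{2\pi\mathrm ij\nu}$. Unless $\nu$ is an integer, these sum to zero over a period, which is impossible. ∎

### B. Resolvents with a Deadline

Let $R_\tau=(I+\tau\mathcal L)^{-1}$.

**Lemma 2.** Let $1\le\omega\le\sqrt\tau$ and $0<\delta<1/2$. A linear one-hop protocol applies $R_\tau$ to a distributed vector, with operator error at most $\delta$. It uses $O(\omega\log(1/\delta)\log^5N)$ broadcasts per agent and takes time $O((\tau/\omega)\log(1/\delta)\log^9N)$. On a tree, six broadcasts and time $O(\sqrt\tau\log(1/\delta))$ suffice.

*Proof for trees.* By (P1), some polynomial $q$ of degree $d=O(\sqrt\tau\log(1/\delta))$ is within $\delta/4$ of $1/x$ on $[1,1+\tau]$. Root the tree and divide it into layers of $d$ consecutive depths.

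For each layer, solve the principal subsystem of $I+\tau\mathcal L$ on that layer and the two adjacent ones. Keep the solution on the middle layer. Elimination toward the root and back substitution take two broadcasts per agent and time $O(d)$. Each agent takes part in at most three systems.

On the middle layer, $q$ of the submatrix and $q$ of the full matrix have the same rows. The total error is therefore at most $(1+\sqrt3)\delta/4$.

*Proof for general graphs.* Put $\tau'=\tau/\omega^2$. Join every agent to a new ground node $o$ by an edge of weight $1/\tau'$, and call the result $\mathcal N_0$.

A *minor* is a connected network obtained by contracting, deleting and reweighting edges, with loops discarded. Its nodes are clusters, each spanned by contracted edges. The cluster of $o$ is its ground.

For a minor $\mathcal N$, let $H$ be its Laplacian without the ground row and column, and let $G=H^{-1}$. The contracted edges, together with a weighted random spanning tree of $\mathcal N$, form a random spanning tree $\mathcal T$ of $\mathcal N_0$. Let $\Psi(\mathcal N)$ be the probability that $\mathcal T$, rooted at $o$, has depth greater than $D$. We fix $D$ in Step 3.

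Matrices of a further minor act on the nodes of $\mathcal N$ by summing the input over clusters and copying the output. Set
$$J=\lceil2\log_2N\rceil+1,\qquad\delta_0=1/(4J),\qquad P=\Theta(\delta_0^{-2}\log N),$$
with a large constant in $P$.

*Step 1: smoothing.* Let $\mathcal N$ have $m$ edges. Take a maximum-weight spanning tree, rooted at the ground. Proceeding from the leaves, declare a node *terminal* if the following total exceeds $P$: its degree in $\mathcal N$, plus the degrees of its nonterminal descendants that no terminal separates from it.

There are at most $2m/P$ terminals. Removing them and the ground splits the tree into *pieces* of total degree at most $P$. Let $H_*$ and $Q_*$ be the Laplacians of $\mathcal N$ and of the tree, restricted to the pieces. We claim that
$$Q_*\preceq H_*\preceq2P^2Q_*.\tag{6}$$

The left inequality is clear. For the right one, let $f$ vanish on the terminals and the ground. Let $E_u$ be the energy of $f$ on the tree edges incident to the piece of $u$, and put $E_u=0$ outside the pieces.

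For an edge $e=uu'$, all weights on the tree path from $u$ to $u'$ are at least $w_e$. This path either stays in one piece, or reaches a zero of $f$ within $P$ edges from each end. In both cases Cauchy–Schwarz gives
$$w_e(f_u-f_{u'})^2\le2P(E_u+E_{u'}).$$
Summing over the edges proves (6), since each piece contains at most $P$ edge ends.

By (P1), $O(P\log P)$ iterations apply a matrix $Z$ with relative error $1/P$ to $H_*^{-1}$. Extend both matrices by zeros. Then $H^{1/2}H_*^{-1}H^{1/2}$ is an orthogonal projector whose corank is the number of terminals. Consequently $S=I-H^{1/2}ZH^{1/2}$ satisfies
$$\|S\|\le1,\qquad\operatorname{tr}S^2\le3m/P.$$

*Step 2: coarsening.* For a further minor $\mathcal N'$ put $X=SH^{1/2}G'H^{1/2}S$. We find $\mathcal N'$ with at most $m/2$ edges such that
$$\|X-S^2\|\le\delta_0,\qquad\Psi(\mathcal N')\le8\Psi(\mathcal N).\tag{7}$$

Start from $\mathcal N'=\mathcal N$ and change one edge at a time. For an edge with incidence vector $c_e$, put
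$$p_e=w_ec_e^\top G'c_e,\qquad Y_e=w_eSH^{1/2}G'c_ec_e^\top G'H^{1/2}S.$$
The $Y_e$ are positive semidefinite, have rank at most one, and sum to $X$.

Multiply $w_e$ by $a\in[0,\infty]$, and put $h=(a-1)/(1+(a-1)p_e)$. By the Sherman–Morrison formula, $X$ changes by $-hY_e$. By (P4), the law of $\mathcal T$ is multiplied by $1+h(\mathbf 1_{e\in\mathcal T}-p_e)$. Deletion corresponds to $h=-1/(1-p_e)$ and contraction to $h=1/p_e$. All intermediate values of $h$ are available.

When $m'$ edges remain, choose $e$ uniformly among the $\lceil m'/2\rceil$ edges with smallest $\operatorname{tr}Y_e$. Choose $h=\pm1/\max(p_e,1-p_e)$ with a fair sign. Then $|h|\le2$, and both $X$ and $\Psi$ are martingales. With probability at least $1/2$ the step removes an edge. A bridge is never deleted.

Stop as soon as one of the following happens:

- $m'\le m/2$;
- $\|X-S^2\|>\delta_0$;
- $\operatorname{tr}X>24m/P$;
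- $8m$ steps have been made.

Before stopping, $\|X\|\le2$, and every eligible edge has $\operatorname{tr}Y_e\le2\operatorname{tr}X/m'\le96/P$. Since $Y_e^2=(\operatorname{tr}Y_e)Y_e$, the increments have norm $O(1/P)$ and conditional variance $O(1/(Pm))$.

By (P3), the first inequality in (7) fails with probability at most $1/8$. By the maximal inequality for nonnegative martingales, the trace bound and the second inequality in (7) each fail with probability at most $1/8$. The expected number of steps is at most $2m$, so the step limit is reached with probability at most $1/4$. These probabilities sum to less than one. Hence the required minor exists.

*Step 3: depth.* The network $\mathcal N_0$ has at most $N^2$ edges. Iterating Step 2 gives minors $\mathcal N_0,\mathcal N_1,\dots$, ending after at most $J$ rounds in a single cluster.

Since $\mathcal L_{ii}\le1$, a random walk in $\mathcal N_0$ moves to $o$ with probability at least $1/(2\tau')$ at each step. By (P4), $\Psi(\mathcal N_0)\le Ne^{-D/(2\tau')}$. Choose $D=O(\tau'\log N)$ so that $8^J\Psi(\mathcal N_0)<1$.

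For the last minor, $\mathcal T$ is deterministic and $\Psi<1$, so its depth is at most $D$. Every cluster at every level is a subtree of this tree. Each non-ground cluster is therefore spanned by a tree of diameter at most $2D$ that uses only links of $\mathcal G$.

*Step 4: multilevel recursion.* Starting from zero at the last level, define
$$V_j=2Z_j-Z_jH_jZ_j+(I-Z_jH_j)V_{j+1}(I-H_jZ_j).$$
The same identity holds with $G_j$ in place of both $V_j$ and $V_{j+1}$. Hence
$$H_j^{1/2}(V_j-G_j)H_j^{1/2}=S_jH_j^{1/2}(V_{j+1}-G_j)H_j^{1/2}S_j.$$
Let $\chi_j$ be the norm of the left side. Then (7) gives $\chi_j\le(1+\delta_0)\chi_{j+1}+\delta_0$. Thus $\chi_0\le e^{1/4}-1<1/2$.

*Step 5: cost.* Every agent stores the value of its cluster. A sum over a cluster takes two broadcasts per agent and time $O(D)$.

A product with $H_j$ needs one neighbor exchange and one such sum. A change of level needs at most one such sum. A solve with $Q_*$ is an elimination and a back substitution in each piece. Each cluster acts a bounded number of times in it, so the solve takes $O(1)$ broadcasts per agent and time $O(PD)$.

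Applying $V_j$ requires two products with $Z_j$, two with $H_j$, and one call to $V_{j+1}$. Therefore $V_0$ costs $O(JP\log P)=O(\log^5N)$ broadcasts per agent. Its time is $O(JP^2D\log P)=O(\tau'\log^9N)$.

Finally, $V_0(\mathcal L+I/\tau)$ has its spectrum in $[1/(2\omega^2),3/2]$. By (P1), $O(\omega\log(1/\delta))$ iterations apply $\tau R_\tau$ with relative error $\delta$. ∎

### C. Prediction on a Finite Horizon

For a single jump $v=(s,b)$ at time $0$, the ideal output, corresponding to $\rho=0$, is
$$y^*_k=C(\theta_k)\Big[\Phi(k,0)s+\sum_{j=1}^k\Phi(k,j)B(\theta_{j-1})b\Big].\tag{8}$$
Here $\Phi$ acts as $\Phi_\mu$ on the eigenspace of $\mathcal L$ with eigenvalue $\mu$.

**Lemma 3.** Under the hypotheses of Theorem 1, let $T\ge2$, $0<\delta<1/2$ and $\Lambda=\log(T/\delta)$. A linear protocol provides estimates with $\|\hat y_k-y^*_k\|\le\delta\|v\|$ for $k<T$. It uses $O(T^\alpha\Lambda^4\log^{14}N)$ broadcasts per agent, and $O(T^\alpha\Lambda^2)$ on trees.

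*Proof.* We approximate each $\Phi(k,j)$, with $t=k-j$, by a sum $\sum_FF\otimes\Xi_F$. The error will be $e^{-c_0\Lambda}$, for a constant $c_0$ as large as needed.

Each $F$ is a graph filter such that the blocks of $Fv$ have been broadcast by time $t\le k$. Each $\Xi_F$ depends only on $\theta_j,\dots,\theta_{k-1}$. Agent $i$ and its neighbors can then all evaluate the same approximation of block $i$ of (8). We first treat the one-hop model.

*Messages.* Put $\omega=c_1\Lambda\log^9N$, or $\omega=c_1\Lambda$ on a tree, with $c_1$ large. Put $d=\Theta(\Lambda T^\alpha)$ and $d_*=\Theta(\omega\Lambda T^\alpha)$, with large constants. The agents broadcast two families of vectors.

1. They broadcast $\mathcal L^lv$ at time $l$, for $0\le l\le d_*$.
2. For each power of two $\tau\in[\omega^2,4T]$, in parallel, they broadcast $\mathsf T_l(X_\tau)v$ for $1\le l\le d$. Here $\mathsf T_l$ is the Chebyshev polynomial. The matrix $X_\tau$ is the image of $R_\tau$ under the affine map from $[1/(1+\tau),1]$ onto $[-1,1]$.

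The second family is computed by the three-term recurrence, using Lemma 2 with accuracy $e^{-O(\Lambda)}$. Errors in this recurrence are amplified by $O(l^2)$. Each step takes time $O(\tau/c_1)$, so the vector with indices $(\tau,l)$ is heard by time $O(l\tau/c_1)$.

There are $O(\Lambda)$ values of $\tau$. Each step costs $O(\Lambda^2\log^{14}N)$ broadcasts, or $O(1)$ on a tree. This gives the stated counts.

*Contour.* If $t\le d_*$, then $\Phi(k,j)$ is a polynomial of degree at most $t$ in $\mathcal L$, and the first family gives it exactly.

Let $t>d_*$, and put $\varrho=\Lambda/t$ and $\phi=t^{-\alpha}/M$. Let $\Omega$ be the union of the discs with center $\mu\in[0,1]$ and radius $(\varrho+\phi\mu)/2$. This set is convex, and its boundary has length $O(1)$. By Assumption 2, $\|\Phi_\lambda(k,j)\|\le e^{O(\Lambda)}$ on $\Omega$. Cauchy's formula gives
$$\Phi_\mu(k,j)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\frac{\Phi_\lambda(k,j)}{\lambda-\mu}\,d\lambda.\tag{9}$$

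For $\lambda\in\partial\Omega$ and $\mu\in[0,1]$ we have $|\lambda-\mu|\ge(\varrho+\phi\mu)/2$. In particular $|\lambda|\ge\varrho/2$. Treating separately the cases where $\mu$ is and is not in $[|\lambda|/2,2|\lambda|]$, we obtain
$$|\lambda-\mu|\ge\psi\,(|\lambda|+\mu)/12,\qquad\psi=\phi+\varrho/|\lambda|.\tag{10}$$
It remains to approximate $1/(\lambda-\mu)$, uniformly in $\mu\in[0,1]$, with error $e^{-O(\Lambda)}$.

*Case $|\lambda|\ge\omega^{-2}$.* Write $\lambda=\sin^2((\vartheta+\mathrm i\kappa)/2)$ with $\kappa>0$, and put $\mu_0=\sin^2(\vartheta/2)$. Then
$$|\lambda-\mu_0|=|\sin(\mathrm i\kappa/2)\sin(\vartheta+\mathrm i\kappa/2)|=O(\kappa(\sqrt{\mu_0}+\kappa)).$$
Comparison with (10) gives $\kappa\ge c\phi\sqrt{|\lambda|}$. On the ellipse with parameter $\kappa/2$, the kernel is $O(\kappa^{-2})$. By (P2), a polynomial in $\mu$ of degree $O(\Lambda\omega/\phi)\le d_*$ suffices. It uses only the first family.

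*Case $|\lambda|<\omega^{-2}$.* Choose a power of two $\tau$ with $1\le\tau|\lambda|<2$. Then $\omega^2<\tau\le4T$. With $u=1/(1+\tau\mu)$ and $w=(1+\tau\lambda)u-1$,
$$\frac1{\lambda-\mu}=\frac{\tau u\,\bar w}{|w|^2}.$$
By (10), $\psi/12\le|w|\le2$. Since $|w|^2$ is a real quadratic in $u$, (P1) gives an approximating polynomial in $u$ of degree
$$O(\Lambda/\psi)=O(\min\{\Lambda T^\alpha,\ t/\tau\}).$$
The first bound shows that the required vectors belong to the second family. The second shows that they are heard by time $O(t/c_1)\le t$.

The polynomial is $O(1/\varrho)$ on $[1/(1+\tau),1]$, and so are its Chebyshev coefficients. Errors of size $e^{-O(\Lambda)}$ in the broadcast vectors are therefore harmless.

Substituting these approximations into (9) and taking real parts defines the $\Xi_F$.

*Fast relaying.* Take $\varrho=t^{-M-1}$ and allow $\tau\le4T^{M+1}$. The bound on $\Omega$ now follows from Assumption 2(a) and (5). All vectors are delivered at time $0$, so no deadline has to be checked. The counts are unchanged. ∎

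### D. Proof of Theorem 1 and Corollary 1

Run a separate copy of the protocol for the jump at each instant, and add the estimates. A copy with zero jump sends nothing. Each agent keeps its own block of $\bar\xi$ for each copy. It suffices to analyze one jump of norm one at time $0$.

Divide time into consecutive epochs of lengths $T_j$, $j\ge0$. Take $T_j=2^{j+1}$ if $\alpha>0$, and $T_j=\lceil2/\varepsilon\rceil^{2^j}$ if $\alpha=0$. Epoch $j$ starts at a time $k_j\le T_j$. At its start, apply Lemma 3 to $v^{(j)}=(\bar\xi_{k_j},b)$, with horizon $T_j$ and a tolerance $\delta_j$.

The announced state obeys the ideal closed loop with the extra input $-B\mathcal L_{(n_y)}\rho$. Assumption 2(a) therefore gives
$$\|v^{(j)}\|=O(T_j^{M+1})\Big(1+\sum_{k<k_j}\|\rho_k\|\Big).$$

Within the epoch, let $\Delta$ be the difference between $\bar\xi$ and the restarted ideal state. It starts at zero and satisfies
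$$\Delta_{k+1}=A\Delta_k-B\mathcal L_{(n_y)}(\hat y_k-y_k^*).$$
Assumption 2(a) at $\mu=0$ gives $\|\rho_k\|=O(T_j^{M+1})\,\delta_j\|v^{(j)}\|$.

Choose $\delta_j=c\,\varepsilon T_j^{-2M-4}$ with a small constant $c$. Since $\sum_j1/T_j\le1$, induction gives $\|\rho_k\|\le\varepsilon T_j^{-2}$ throughout epoch $j$.

This envelope is independent of the scheduling and has sum at most $\varepsilon$. Superposition and Young's convolution inequality give $\|\rho\|_{\ell_2}\le\varepsilon\|v\|_{\ell_2}$.

Sum the counts of Lemma 3 over the epochs that start by time $T$. If $\alpha>0$, the factors $T_j^\alpha$ grow geometrically up to $O(T^\alpha)$. If $\alpha=0$, the factors $\log T_j$ grow geometrically up to $O(\log(T/\varepsilon))$. This proves Theorem 1.

For Corollary 1, note that the $\zeta$-part of $\xi-\bar\xi$ is zero. Between resets, its $x$-part is the response of the stable inner loop to $w$. Hence $\|s\|_{\ell_2}=O(\|w\|_{\ell_2})$. Also $\|b\|_{\ell_2}\le2\|r\|_{\ell_2}$, so $\|\rho\|_{\ell_2}=O(\varepsilon)\|f\|_{\ell_2}$.

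We have $\hat\eta=\mathcal L_{(n_y)}((r-\rho)-y-e')$, with $e'$ satisfying (3). The assumed bound therefore applies with reference $r-\rho$. It yields
$$\|z\|_{\ell_2}\le\gamma\|f\|_{\ell_2}+(\gamma+\|W_z\|_\infty)\|\rho\|_{\ell_2}.\qquad∎$$

### E. Proof of Theorem 2

Take a branch attaining (4). Put $x=\mu^\nu$ and $\beta=\nu'/\nu=1/(1-\alpha)$. For small $x$, the derivative $dp/dx$ is close to a nonzero constant. Thus
$$|p(\mu)-p(\mu')|\ge c|x-x'|,\qquad1-|p(\mu)|\asymp x^\beta.$$

*Choice of poles.* Let $h=1/\log T$, and choose points $x_1,\dots,x_m$ as follows.

- If $\alpha=0$, take a geometric progression with ratio $e^h$ in $[T^{-1/2},T^{-1/4}]$. Then $m=\Theta(\log^2T)$.
- If $\alpha>0$, put $x_*=(C_2\log T/T)^{1/\beta}$. Take an arithmetic progression with step $hx_*^\beta$ in $[x_*,2x_*]$. Then $m=\Omega(T^\alpha)$.

Consecutive eigenvalues of the path differ by at most $2/N$. For large $C_0$ we can therefore move each $\mu_i=x_i^{1/\nu}$ to an eigenvalue, changing $x_i$ by a negligible fraction of the spacing.

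Let $p_i=p(\mu_i)$. In both cases, with a constant independent of $C_2$,
$$\left|\frac{1-\bar p_lp_i}{p_i-p_l}\right|^2=1+\frac{(1-|p_i|^2)(1-|p_l|^2)}{|p_i-p_l|^2}\le1+\frac{O(1)}{(i-l)^2h^2}.$$
Define the Blaschke product
$$f_i(z)=\prod_{l\ne i}\frac{z-p_l}{1-\bar p_lz}.$$
Since $\prod_{j\ge1}(1+a^2/j^2)\le e^{\pi a}$, we obtain
$$|f_i(p_i)|\ge T^{-O(1)}.\tag{11}$$

*Choice of jump.* Let $\varphi_i$ be the unit eigenvector of $\mathcal L$ for $\mu_i$. Its first entry has modulus $\sqrt{2(1-\mu_i)/N}\ge N^{-1/2}$.

Let $w_i$ be a unit eigenvector of $A_{\mu_i}$ for $p_i$. We have $(A-p_iI)w_i=\mu_iBCw_i$ and $\|(A-p_iI)^{-1}\|=O(x_i^{-n})$. Hence $\|Cw_i\|\ge T^{-O(1)}$.

Agent 1 has only agent 2 as a neighbor. Consider the messages of agent 2 up to time $T$ that are not identically zero as functions of $s_0$, and let $q$ be their number. A generic $s_0$ causes all $q$ of them to be sent.

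Suppose $n+(n+n_y)q<m$, and extend the linear protocol to complex inputs. Then some
$$s_0=\sum_ia_i\,\varphi_i\otimes w_i,\qquad\|a\|=1,$$
makes both $s_0^1$ and all these messages vanish. For this jump, $\hat y^1_k=0$ for $k\le T$.

As in Appendix D, accuracy and Assumption 2(a), which holds by Lemma 1, give $\|\hat y_k-y^*_k\|\le T^{O(1)}\varepsilon$. Therefore
$$\Big\|\sum_la_l\varphi_l(1)\,Cw_l\,p_l^k\Big\|\le T^{O(1)}\varepsilon,\qquad0\le k\le T.\tag{12}$$

*Contradiction.* Choose $i$ with $|a_i|\ge m^{-1/2}$. Combine the vectors in (12) using the Taylor coefficients of $f_i$, which have modulus at most one.

The full series would give $a_i\varphi_i(1)Cw_if_i(p_i)$. By (11), this has norm at least $T^{-C_3}$, with $C_3$ independent of $C_2$.

The omitted tail is $O(mT^{1-cC_2})$ if $\alpha>0$, and $O(mTe^{-c\sqrt T})$ if $\alpha=0$. The retained terms sum to at most $T^{O(1)}\varepsilon$. Choosing $C_2$ large and then $C_1$ large gives a contradiction. Hence $q=\Omega(m)$. ∎

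### F. Proof of Theorem 3

Row (iv) follows from Lemma 1(i) and the tree bound of Theorem 1, with all agents firing at time $0$.

For the other rows, put $V=y^\top\mathcal Ly/2$. We have $\mathcal Ly=-\hat\eta-\mathcal Le$ and $\theta-\theta^2/2\ge3/8$. Hence
$$V_{k+1}-V_k\le-\tfrac38\|\hat\eta_k\|^2+\|e_k\|\|\hat\eta_k\|\le-\tfrac18\|\hat\eta_k\|^2+2\|\rho_k\|^2.$$
In every run, therefore,
$$\|\hat\eta\|^2_{\ell_2}+\|e\|^2_{\ell_2}\le E,\qquad E=c_2\big(s^\top\mathcal Ls+\|s\|^2/N^2\big),$$
for an absolute constant $c_2$. The smallest nonzero eigenvalue of $\mathcal L$ is at least $N^{-2}$. So at some time $k_*<T$, the state is within $\sqrt{2E}/N$ of the agreement space. If $\theta\equiv1$, the average of $y$ is conserved.

*(ii)* Compare $s=0$ with the indicator of the far half of the path. In the first run, $y^1$ stays at zero. In the second, $y^1_{k_*}=1/2+o(1)$. The difference must cross $\Omega(N)$ links, and it crosses at most one per transmission instant.

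For the remaining rows take $s^i=\cos(\pi(i-\frac12)/N)$. This vector has zero average, and $E=\Theta(1/N)$.

*(i)* Here $\|y_{k_*}\|=o(1)$, so the absolute changes of the estimates sum to at least $N/2$. Each change is at most $|e^i_k|+|e^i_{k-1}|+|\hat\eta^i_{k-1}|$, so their squares sum to $O(E)$. By Cauchy–Schwarz there are $\Omega(N^2/E)=\Omega(N^3)$ changes. Some agent makes $\Omega(N^2)$ of them.

*(iii)* The average now changes by at most $|\hat\eta^1_k|/(2N)$ per step. Every run must have
$$\sum_{k<T}|\hat\eta^1_k|>1/2,\tag{13}$$
since otherwise $y^1_{k_*}$ could not be close to the average.

Put $\Delta=64E$. We construct $\theta^1$ in stages. Suppose the run is fixed up to and including time $a$. While agent 1 stays silent, nothing that agent 2 knows depends on later values of $\theta^1$. Agent 2 knows $\hat y^1$ and $\hat y^2$. Thus $\hat y^1_k$ and $h_k=\hat\eta^1_k$ follow fixed sequences during this silence.

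Let $a'$ be the first time with $\sum_{a<k<a'}|h_k|\ge2\Delta$. Consider two policies. One uses $\theta^1_k=1$ when $h_k\ge0$ and $\theta^1_k=1/2$ otherwise. The other does the reverse. Under silence, they lead to values of $y^1_{a'}$ that differ by at least $\Delta$.

One of the policies therefore forces a broadcast in $(a,a']$ or an error $|e^1_{a'}|\ge\Delta/2$. Follow that policy, and end the stage at the first broadcast or at $a'$. If there is no such $a'\le T$, use $\theta^1=1$ until the next broadcast or until $T$.

Each stage contributes to (13) at most $2\Delta$, plus its first and last terms. If there are $S$ stages, then
$$\tfrac12\le2\Delta S+2\sqrt{SE},$$
so $S\ge1/(512E)$. At most $1+4E/\Delta^2=1+1/(1024E)$ stages end without a broadcast. Agent 1 therefore makes at least $1/(1024E)-1=\Omega(N)$ broadcasts. ∎

## References

[1] G. Gebhardt, H. Saadabadi and H. Werner, "Event-triggered $\ell_2$-optimal formation control with state-estimation for agents modeled as LPV systems," arXiv:2209.01888, 2022.

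[2] C. Nowzari, E. Garcia and J. Cortés, "Event-triggered communication and control of networked systems for multi-agent consensus," *Automatica*, vol. 105, 2019.

[3] E. Garcia, Y. Cao and D. W. Casbeer, "Decentralized event-triggered consensus with general linear dynamics," *Automatica*, vol. 50, 2014.

[4] C. Viel, S. Bertrand, H. Piet-Lahanier and M. Kieffer, "New state estimator for decentralized event-triggered consensus for multi-agent systems," *IFAC-PapersOnLine*, vol. 49, no. 5, pp. 365–370, 2016.

[5] S. Trimpe and D. Baumann, "Resource-aware IoT control: Saving communication through predictive triggering," arXiv:1901.07531, 2019.

[6] D. I. Shuman, P. Vandergheynst and P. Frossard, "Chebyshev polynomial approximation for distributed signal processing," *Proc. DCOSS*, 2011.

[7] H. Li and A. Schild, "Spectral subspace sparsification," *Proc. FOCS*, 2018; arXiv:1810.03224.

[8] S. Forster, G. Goranci, Y. P. Liu, R. Peng, X. Sun and M. Ye, "Minor sparsifiers and the distributed Laplacian paradigm," *Proc. FOCS*, 2021; arXiv:2012.15675.

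[9] I. Anagnostides, C. Lenzen, B. Haeupler, G. Zuzic and T. Gouleakis, "Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts," arXiv:2109.05151.

[10] M. Bern, J. R. Gilbert, B. Hendrickson, N. Nguyen and S. Toledo, "Support-graph preconditioners," *SIAM J. Matrix Anal. Appl.*, vol. 27, 2006.

[11] N. Hale, N. J. Higham and L. N. Trefethen, "Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour integrals," *SIAM J. Numer. Anal.*, vol. 46, 2008.

[12] S. D. Fisher and C. A. Micchelli, "The $n$-width of sets of analytic functions," *Duke Math. J.*, vol. 47, 1980.

[13] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, 2013.

[14] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.*, vol. 16, 2011.

[15] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

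[16] T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1995.

[17] L. Avena and A. Gaudillière, "Two applications of random spanning forests," *J. Theoret. Probab.*, vol. 31, 2018.
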